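\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A Short Proof of Logarithmic Depth for Streaming Over Random Hamiltonian Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the random graph behind the peer-to-peer streaming algorithm of Kim and Srikant. It is the union of two independent uniform directed Hamiltonian cycles on $N$ peers, where each edge of the second cycle is retained independently with probability $q$. Their main theorem states that this graph has logarithmic depth with high probability. We give a short proof of a stronger bound: for all $N\geq2$, $0<q\leq1$ and integers $h\geq0$, the diameter exceeds $2h$ with probability at most $2N^2(1-q/4)^h$. The proof follows one quantity in a breadth-first search, the number of unreached peers divided by the size of the frontier. Until half of the peers are reached, each hop multiplies its expectation by at most $1-q/4$. Markov's inequality and reversal of the edges then give the result.
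\end{abstract}

\section{Introduction}

In peer-to-peer (P2P) streaming, the viewers of a live stream relay it to one another. The network that links them should be sparse and easy to repair, and its paths should be short. Kim and Srikant \cite{KS12} meet these requirements by superposing random directed Hamiltonian cycles. To stream at a fraction $1-1/K$ of the upload capacity, they split the content into $K-1$ substreams. Each substream travels over a \emph{flow graph}, which consists of one whole cycle and a random fraction $q=1/(K-1)$ of another.

The delay is governed by the \emph{depth} of a flow graph, i.e., the largest distance from the source to one of the $N$ peers. The main theorem of \cite{KS12}, Proposition~2 there, states that for every $\psi\in(0,q/2)$ the depth is $O(\log_{1+\psi}N)$ with probability $1-O(\log_{1+\psi}N/N^{\sigma'})$ for some $\sigma'>0$. Its proof treats the nearer half of the peers with a Doob martingale and the farther half with a separate supermartingale. Each half needs a bounded-difference estimate, the Azuma--Hoeffding inequality, and a union bound over a geometric sequence of scales. The first and the last $\log N$ peers are handled separately.

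We replace this analysis by one inequality between expectations, which applies from the first hop onward. It shows that the diameter, and hence the depth, is at most
\[
(8+4\sigma')\log_{1+\psi}N+2
\]
with probability at least $1-2N^{-\sigma'}$, for \emph{every} $\sigma'>0$ and every $N\geq2$. The proof uses no concentration inequality and no result from another paper. For completeness, we also derive the streaming guarantee in the setting of \cite{KS12}, where churn is independent of the topology and the topology is fixed during dissemination.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:cycles} defines the random graph. Sections~\ref{sec:model} and~\ref{sec:delay} recall the streaming algorithm and reduce its delay to the depth. Section~\ref{sec:depth} proves the theorem, and Section~\ref{sec:conclusions} concludes. The whole proof for the random graph consists of Lemma~\ref{lem:reveal} and Sections~\ref{sec:potential} and~\ref{sec:reverse}. An optional appendix shows that the same inequality also improves the explicit constants found in the proof in \cite{KS12}, for fixed $q$ and $\psi$ and large $N$.

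\section{Related Work}\label{sec:related}

Earlier work falls into two groups. The first concerns P2P networks. Law and Siu \cite{LS03} maintained random Hamiltonian cycles under churn in order to build expanders. The streaming algorithm, the flow graphs, and the reduction from delay to depth are due to Kim and Srikant \cite{KS12}. Lemmas~\ref{lem:reveal}--\ref{lem:law} below are elementary facts from their analysis, which we prove again. Their later paper \cite{KS13} uses random permutations and a different algorithm to serve all but a vanishing fraction of the peers at the full rate. It too relies on concentration estimates for an expansion phase and a contraction phase. We know of no earlier simplification of the proof in \cite{KS12}.

The second group concerns the diameter of sparse random graphs. Logarithmic bounds are classical for random regular graphs \cite{BF82} and for a cycle plus a random matching \cite{BC88}. They also hold after independent random edges are added to a strongly connected digraph of small maximum degree \cite{FF07}, or to any connected undirected graph \cite{KRS13}. These models differ from flow graphs. Growing neighborhoods from both ends of a path until they meet is a standard method in this literature, and we use it too.

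Our argument has several more specific debts. If $u$ peers are unreached and the frontier has $w$ peers, the contraction ratio of \cite{KS12,KS13} is $u/(u+w)$. Our potential $u/w$ is the corresponding odds. Revealing one layer and then the other at each level appears in \cite{KS13}. Reversal of the edges is used in \cite[Section~VII]{KS12} to pass from depth to diameter. Reciprocals of the breadth-first queue length were used by Addario-Berry \cite{AB17} to bound the height of random trees. What we add is that $u/w$ contracts in expectation by a fixed factor per hop during the \emph{expansion} phase. The resulting tail bound is strong enough for a union bound over all peers, so reversal can replace the contraction phase entirely.

\section{Independent Random Hamiltonian Cycles}\label{sec:cycles}

All graphs are directed, and $\log$ without a base is the natural logarithm. Let $V$ be a set of $N\geq2$ peers, and let $0<q\leq1$. Take two uniform Hamiltonian cycles $H_1,H_2$ on $V$ and a Bernoulli($q$) coin $\tau_v$ for each peer $v$, all independent. The edge of $H_2$ leaving $v$ is \emph{retained} if $\tau_v=1$. Let $H^*$ consist of $H_1$ and the retained edges. We call the successor of a peer on a cycle its \emph{child} in that cycle.

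We will reveal the cycles gradually, using the following fact.

\begin{lemma}\label{lem:reveal}
Condition a uniform Hamiltonian cycle on containing a given feasible set $F$ of at most $N-2$ edges. These edges split $V$ into $N-|F|$ paths, where an isolated peer counts as a path. The child of the last peer of any one path is uniform over the first peers of the other $N-|F|-1$ paths.
\end{lemma}
\begin{IEEEproof}
The Hamiltonian cycles containing $F$ correspond bijectively to the cyclic orders of the paths. In a uniform cyclic order, all other paths are equally likely to follow a given one.
\end{IEEEproof}

The lemma also applies when edges and coins are queried adaptively. If each query is determined by the earlier answers, then a history of answers is exactly the event that certain edges lie in $H_1$, certain edges lie in $H_2$, and certain coins have given values. Given the history, the two cycles and the unseen coins are therefore still independent, and each cycle is uniform among those containing its revealed edges.

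\section{System Model}\label{sec:model}

We recall the algorithm of \cite{KS12}, which has integer parameters $M,K\geq2$. Time is slotted, and a peer can upload one chunk per slot.

\subsection{Peer Pairing Algorithm}

The network has $M$ \emph{layers}, each a Hamiltonian cycle on the current peers. It starts with the source and one other peer. An arriving peer inserts itself into a uniformly chosen edge of each layer, independently across layers. When a peer departs, its predecessor in each layer is joined to its child. On joining, each peer $v$, including the source, also draws an independent uniform color $\mu(v)\in\{1,\dots,K-1\}$.

The source never leaves, and at least two peers are always present. The sequence of arrivals and departures is independent of the algorithm's random choices, so we regard it as fixed. As in \cite{KS12}, dissemination is analyzed on the resulting topology of $N$ peers, with no further churn.

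\subsection{Chunk Dissemination Algorithm}

In every slot $t$ not divisible by $K$, the source generates chunk $t$, which has color $t\bmod K$. Fix $\lambda_1,\dots,\lambda_{K-1}\in\{1,\dots,M-1\}$. Each peer $v$ repeats a round of $K$ slots, and the rounds of different peers need not be aligned. In position $k<K$ of its round, $v$ sends its newest chunk of color $k$ to its child in layer $\lambda_k$. In position $K$, it sends its newest chunk of color $\mu(v)$ to its child in layer $M$. Only chunks obtained in earlier slots can be sent.

\section{Throughput and Delay Analysis}\label{sec:delay}

The edges that carry color $k$ form the flow graph $G_k$. It consists of layer $\lambda_k$ and the edges of layer $M$ that leave peers with $\mu(v)=k$. Let $d_k(v)$ be the distance from the source to $v$ in $G_k$, so that the depth is $d_k^*=\max_v d_k(v)$. Although peers forward only their newest chunks, no chunk is lost.

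\begin{lemma}\label{lem:delay}
If chunk $t$ has color $k$, then every peer $v$ has it by the end of slot $t+Kd_k(v)$.
\end{lemma}
\begin{IEEEproof}
Let $T_v(t)$ be the first slot at whose end $v$ holds a color-$k$ chunk of index at least $t$. A peer holding such a chunk sends one in each of its later color-$k$ transmissions. Hence $T_v(t)$ is the earliest arrival time at $v$ along a path from the source whose edges are scheduled for color $k$ in increasing slots after $t$. Every edge of $G_k$ is so scheduled with period $K$. This gives both $T_v(t)\leq t+Kd_k(v)$ and $T_v(t+K)=T_v(t)+K$. By the second relation, the chunk obtained in slot $T_v(t)$ has index less than $t+K$, so it is chunk $t$.
\end{IEEEproof}

Since $G_k$ contains a Hamiltonian cycle, all distances are finite, and every peer receives the stream at rate $1-1/K$. The delay is at most $K\max_k d_k^*$. It remains to bound the depth.

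\section{Depth and Diameter of Flow Graphs}\label{sec:depth}

This section proves the following result.

\begin{theorem}\label{thm:main}
Let $N\geq2$. Let $G$ be the graph $H^*$ with $0<q\leq1$, or a flow graph $G_k$ of the model in Section~\ref{sec:model} with $q=1/(K-1)$. For every integer $h\geq0$,
\begin{equation}\label{eq:main}
P[\diam(G)>2h]\leq 2N^2(1-q/4)^h.
\end{equation}
In particular, for every $\psi\in(0,q/2)$ and $\sigma'>0$, the depth and the diameter of $G$ are at most $(8+4\sigma')\log_{1+\psi}N+2$ with probability at least $1-2N^{-\sigma'}$.
\end{theorem}

The theorem contains both \cite[Proposition~2]{KS12} and the diameter bound of \cite[Section~VII]{KS12}. We proceed in three steps. We first identify $G_k$ with $H^*$. We then show that any given peer quickly reaches more than half of the network. Finally, we reverse the edges.

\subsection{Distribution of Flow Graphs}

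\begin{lemma}\label{lem:law}
Each $G_k$ has the distribution of $H^*$ with $q=1/(K-1)$.
\end{lemma}
\begin{IEEEproof}
There is only one cycle on two peers. Inserting a new peer is a bijection from pairs (cycle on $n$ peers, edge of that cycle) to cycles on $n+1$ peers. Deleting a given peer is an $n$-to-one map from cycles on $n+1$ peers onto cycles on $n$ peers. Both operations therefore preserve the uniform distribution. The layers and the colors use independent random choices, and $\lambda_k\neq M$. So we can take layer $\lambda_k$ as $H_1$, layer $M$ as $H_2$, and $\tau_v=1_{\{\mu(v)=k\}}$.
\end{IEEEproof}

\subsection{Expansion to Half of the Peers}\label{sec:potential}

Fix any peer $s$. Let $B_h$ be the set of peers at distance at most $h$ from $s$ in $H^*$, with $B_{-1}=\emptyset$, and let $S_h=B_h\setminus B_{h-1}$ be the \emph{frontier}. Let $\cG(h)$ record the coins of the peers in $B_{h-1}$ and the edges of $H^*$ leaving them, each labeled by its cycle. Edges of $H_2$ that are not retained stay hidden. The record $\cG(h)$ determines $B_h$ and $S_h$, and each of its edges has both ends in $B_h$.

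For a real threshold $1\leq m\leq N/2$, define
\[
\Phi_h=\begin{cases}\dfrac{N-|B_h|}{|S_h|}&\text{if }|B_h|\leq m,\\[2mm]
0&\text{otherwise,}\end{cases}
\qquad\qquad
\rho=1-\frac q2\Big(1-\frac mN\Big).
\]
In the first case $S_h\neq\emptyset$, because $H^*$ is strongly connected and $B_h\neq V$. Theorem~\ref{thm:main} needs only $m=N/2$, for which $\rho=1-q/4$.

The intuition is as follows. The unreached peers lie on arcs of $H_1$, with one possibly empty arc following each frontier peer, and $\Phi_h$ is the average length of these arcs. Advancing along $H_1$ shortens the nonempty arcs and discards the empty ones. Step~(i) below shows that this does not increase the average in expectation. The retained edges of $H_2$ then cut the arcs into more pieces, and Step~(ii) shows that this gains the factor $\rho$.

\begin{proposition}\label{prop:ball}
For every $h\geq0$, we have $E[\Phi_{h+1}\mid\cG(h)]\leq\rho\,\Phi_h$. Consequently,
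\begin{equation}\label{eq:ball}
P\big[|B_h|\leq m\big]\leq 2m\rho^h.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Condition on $\cG(h)$. If $|B_h|>m$, then $\Phi_h=\Phi_{h+1}=0$. Otherwise, put $u=N-|B_h|\geq1$ and $w=|S_h|\geq1$. Call a peer \emph{fresh} if it is outside $B_h$ and no revealed edge enters it.

\textbf{Step (i): the first cycle.} Reveal the $H_1$-children of the $w$ frontier peers one at a time. At any moment, let $a$ be the number of fresh peers, and let $b$ be $w$ minus the number of these queries that have failed to find a fresh peer. Each query lowers exactly one of $a$ and $b$ by one. The pair $(a,b)$ starts at $(u,w)$ and ends at $(u-Y,Y)$, where $Y$ is the number of fresh peers found.

Before each query, exactly $N-a-b$ edges of $H_1$ are known, and $a+b\geq u+1\geq2$. By Lemma~\ref{lem:reveal}, the child is uniform over $a+b-1$ candidates, which include all $a$ fresh peers. If $b\geq2$, the expected value of $a/b$ after the query is therefore
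\[
\frac{a}{a+b-1}\cdot\frac{a-1}{b}+\frac{b-1}{a+b-1}\cdot\frac{a}{b-1}=\frac ab.
\]
If $b=1$, the child is certainly fresh, and $a/b$ decreases. Thus $b$ never reaches zero, so $Y\geq1$, and
\begin{equation}\label{eq:first}
E\Big[\frac{u-Y}{Y}\Big]\leq\frac uw.
\end{equation}

\textbf{Step (ii): the second cycle.} Condition also on the outcome of Step~(i), and write $E'$ for the resulting expectation. We claim that
\begin{equation}\label{eq:second}
E'[\Phi_{h+1}]\leq\rho\,\frac{u-Y}{Y}.
\end{equation}
If $u-Y<N-m$, then $|B_{h+1}|>m$ and $\Phi_{h+1}=0$. So assume $u-Y\geq N-m$.

Let $X$ be the number of retained edges of $H_2$ from $S_h$ to the $u-Y$ peers that are still fresh. These edges end at distinct peers, so $|S_{h+1}|=X+Y\leq2w$. For $x\in S_h$ and a fresh peer $y$, the coin and the $H_2$-child of $x$ are unseen, and $y$ meets no revealed edge. By Lemma~\ref{lem:reveal}, $(x,y)$ is a retained edge with probability at least $q/N$. Summing over these pairs gives $E'[X]\geq qw(1-m/N)$. Moreover,
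\[
\Phi_{h+1}\leq\frac{u-Y}{X+Y}
=\frac{u-Y}{Y}\Big(1-\frac{X}{X+Y}\Big)
\leq\frac{u-Y}{Y}\Big(1-\frac{X}{2w}\Big).
\]
Taking expectations proves (\ref{eq:second}).

Together, (\ref{eq:first}) and (\ref{eq:second}) give the first assertion. Since $\Phi_0=N-1$, it follows that $E[\Phi_h]\leq N\rho^h$. If $|B_h|\leq m$, then $\Phi_h\geq(N-m)/m\geq N/(2m)$. Markov's inequality now gives (\ref{eq:ball}).
\end{IEEEproof}

\subsection{Reversing the Edges}\label{sec:reverse}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:law}, we may take $G=H^*$. The reversals of $H_1$ and $H_2$ are again independent uniform cycles. Given them, each edge of the second is still retained independently with probability $q$. So reversing all edges preserves the distribution of $H^*$, and (\ref{eq:ball}) also holds for the set of peers that can reach a given peer within $h$ hops.

Apply (\ref{eq:ball}) with $m=N/2$ to every peer, in both directions. Except with probability $2N\cdot N(1-q/4)^h$, all $2N$ of these sets have more than $N/2$ members. Then, for any peers $s$ and $v$, the set reached from $s$ within $h$ hops meets the set that reaches $v$ within $h$ hops. This proves (\ref{eq:main}).

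For the last assertion, note that $1-q/4\leq e^{-q/4}\leq(1+\psi)^{-1/2}$, and take $h=\lceil(4+2\sigma')\log_{1+\psi}N\rceil$.
\end{IEEEproof}

\begin{corollary}
In the model of Section~\ref{sec:model}, with probability at least $1-2(K-1)/N$, every chunk reaches every peer within $2K\lceil12(K-1)\log N\rceil$ slots of its generation.
\end{corollary}
\begin{IEEEproof}
Apply (\ref{eq:main}) with $h=\lceil12(K-1)\log N\rceil$ to each of the $K-1$ flow graphs, and use Lemma~\ref{lem:delay}.
\end{IEEEproof}

The number of peers holding a chunk can at most double in one slot, so the delay is always at least $\log_2N$. For fixed $K$, it is therefore $\Theta(\log N)$ with high probability.

\section{Conclusions}\label{sec:conclusions}

We have derived the depth and diameter theorems of Kim and Srikant from two facts about the ratio of unreached peers to frontier peers. The whole cycle does not increase its expectation, and the thinned cycle reduces it by a fixed factor until half of the peers are reached. The bound holds for every network size, and $q$ may depend on $N$. We have not tried to find the best constant. Like the original analysis, ours does not cover churn or packet loss during dissemination.

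\appendix[A Smaller Constant for the Depth]

The main theorem of \cite{KS12} leaves its constants unspecified. Its proof gives the depth bound $2\log N+2\log_{1+\psi}(N/2)$ with $\sigma'=(q/2-\psi)^2/32$, and this depth can be smaller than the one in Theorem~\ref{thm:main}. We show here that Proposition~\ref{prop:ball} improves on both of these values for large $N$. We lower the threshold $m$ to about $\sqrt N$ and join the two frontiers by the usual birthday argument, as in \cite{BF82,BC88}. Nothing above depends on this appendix.

\begin{proposition}
Fix $0<q\leq1$ and $\psi\in(0,q/2)$. As $N\to\infty$, the depth of $H^*$ from a given source $s$ is at most $2\log_{1+\psi}N+5$ with probability $1-O(N^{-(q/2-\psi)/2})$.
\end{proposition}
\begin{IEEEproof}
Let $h=\lceil\frac12\log_{1+\psi}N\rceil$ and $m=\sqrt N\log^2N$. Define $\delta$ by $1+q/2=(1+\psi)^{1+\delta}$. Then
\[
\delta=\frac{\log\frac{1+q/2}{1+\psi}}{\log(1+\psi)}
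\geq\frac{q/2-\psi}{(1+q/2)\psi}>\frac q2-\psi.
\]
For large $N$, we have $m\leq N/2$ and $\rho\leq1/(1+q/2)$, since $\rho\to1-q/2$. Hence $\rho^h\leq N^{-(1+\delta)/2}$. Write $B_j^-(v)$ and $S_j^-(v)$ for the ball and the frontier of $v$ in the reversed graph. By (\ref{eq:ball}), we have $|B_h|>m$ and $|B_{3h}^-(v)|>m$ for all $v$, except on an event of probability at most
\[
2m\rho^h+2Nm\rho^{3h}\leq4N^{-\delta/2}\log^2N=O(N^{-(q/2-\psi)/2}).
\]

Fix $v$, put $\kappa=m/(3h+1)$, and condition on $H_2$ and all coins. Search forward from $s$, revealing edges of $H_1$, and stop at the first $i\leq h$ with $|S_i|\geq\kappa$. Then search backward from $v$, and stop at the first $j\leq3h$ with $|S_j^-(v)|\geq\kappa$. If either index does not exist, the exceptional event above has occurred. If $B_i$ meets $B_j^-(v)$, then $v$ is within $4h$ hops of $s$.

Otherwise, each revealed edge of $H_1$ lies inside $B_i$ or inside $B_j^-(v)$. None of them starts in $S_i$, and none ends in $S_j^-(v)$. Reveal the $H_1$-children of the peers in $S_i$ one at a time, until one lies in $S_j^-(v)$. Before that happens, every peer of $S_j^-(v)$ is the first peer of a revealed path contained in $B_j^-(v)$, which is thus not the path of the queried peer. By Lemma~\ref{lem:reveal}, each query succeeds with conditional probability at least $\kappa/N$. All of them fail with probability at most $e^{-\kappa^2/N}=e^{-\Omega(\log^2N)}$, which remains negligible after summing over $v$. A success puts $v$ within $4h+1\leq2\log_{1+\psi}N+5$ hops of $s$.
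\end{IEEEproof}

\end{document}
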